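\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}\newcommand{\G}{\mathcal G}\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}\newcommand{\X}{\mathcal X}\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}\newcommand{\V}{\mathcal V}\newcommand{\RR}{\mathcal R}
\newcommand{\mm}{\mathfrak m}\newcommand{\rr}{\mathbf r}\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}\newcommand{\eps}{\varepsilon}
\newcommand{\Kcp}{K^{\mathrm{cp}}}\newcommand{\Kpc}{K^{\mathrm{pc}}}
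\newcommand{\Kpg}{K^{\mathrm{pg}}}\newcommand{\Kgg}{K^{\mathrm{gg}}}
\newcommand{\muc}{\mu^{\mathrm c}}\newcommand{\mup}{\mu^{\mathrm p}}
\newcommand{\nuc}{\nu^{\mathrm c}}\newcommand{\nup}{\nu^{\mathrm p}}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\Lq}[1]{{L^{#1}(\Omega)}}
\DeclareMathOperator{\Div}{div}
\newcommand{\step}[2]{\smallskip\noindent\underline{\itshape Step #1}. (#2)}

\title[Mean-field limit for maritime crime with singular interactions]{Simultaneous mean-field limit at the optimal rate in a model of maritime crime with singular interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Orlando's optimal control model with $N$ noiseless commercial ships, $M$ Brownian pirate ships, and finitely many controlled guard ships. For Lipschitz kernels its mean-field limit is known, without a rate, as $M\to\infty$ and then $N\to\infty$. We take the limit in one step, with no relation between $N$ and $M$, and bound the error by $M^{-1/2}+N^{-1}$ plus the initial Wasserstein error of the commercial ships. The kernels involving pirates need only belong to a subcritical Morrey class, which in the plane contains $L^p+L^\infty$ for every $p>2$. The other data are Lipschitz, the route field is bounded, and the pirates start i.i.d. The bound holds for commercial trajectories and costs under all adapted controls, and for pirate trajectories under deterministic controls. It implies $\Gamma$-convergence with a rate for the optimal values. Examples show that neither $M^{-1/2}$ nor the Wasserstein term can be improved, and that the cost estimate fails for $p=2$.
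\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A large crowd can often be steered through a few controlled agents. The resulting control problems have mean-field limits, which have been derived for deterministic crowds~\cite{FPR}, for noisy crowds~\cite{ACS}, and for noisy leaders~\cite{ZDHSD}. Starting from the macroscopic model of~\cite{CGS}, Orlando~\cite{Orl} formulated a problem of this kind for the prevention of piracy. It is the subject of this paper.

In the model, commercial ships $X_1,\dots,X_N$ solve ODEs. They follow a route field, slow down in traffic, and avoid pirates through a kernel $\Kcp$. Pirate ships $Y_1,\dots,Y_M$ are driven by independent Brownian motions, and they react to commercial ships and to guard ships $Z_1,\dots,Z_L$ through kernels $\Kpc$ and $\Kpg$. A control $u$ acts on the guards. The cost $\J_{N,M}(u)$ is the control effort plus the expected amount of contact between commercial and pirate ships, measured by a kernel $H$. The main result of~\cite{Orl} is that, for Lipschitz data, letting first $M\to\infty$ and then $N\to\infty$ leads to a PDE/PDE/ODE system with a cost $\J$, and that the costs $\Gamma$-converge at each stage. No rate is given.

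For Lipschitz kernels a rate is within reach of the classical coupling method~\cite{Szn}. However, a sensor with a definite range or field of view gives a discontinuous kernel, and a reaction that grows at short distance gives an unbounded one. We therefore assume of $\Kcp,\Kpc,\Kpg,H$ only that, for some $a<1$,
\begin{equation}\label{eq:morrey}
\sup_{x\in\R^d,\ 0<r\le1}r^{2a-d}\int_{B_r(x)}|K|^2\dd y<\infty .
\end{equation}
This allows all bounded Borel kernels, all kernels in $L^p$ with $p>d$, and singularities $|x|^{-a}$ of any sign and strength. The other data remain Lipschitz and the route field is bounded. Our main result, Theorem~\ref{thm:main}, shows that the $(N,M)$-system is within a constant times
\begin{equation}\label{eq:eps}
\eps:=\frac1{\sqrt M}+\frac1N+\W_1\Big(\frac1N\sum_{n=1}^N\delta_{X_n^0},\muc_0\Big)
\end{equation}
of the limit system. The estimate concerns commercial trajectories, time-integrated observables of the pirates, and the realized cost. It holds in every $L^q(\Omega)$, $q<\infty$, for every adapted control. The pirates start i.i.d.\ with an arbitrary law, and $\muc_0$ is any compactly supported probability measure, possibly atomic.

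Quantitative limits with irregular kernels have been studied extensively for systems in which every particle is noisy. Entropy methods cover bounded kernels and some singular ones~\cite{JW,Lac}. For trajectories, the rate $M^{-1/2}$ is known for H\"older kernels (see~\cite{Hol,GLM}; the latter also treats distributional kernels under rougher fractional noise) and for bounded kernels~\cite{HRZ}. For $L^p$ kernels, \cite{HRZ} proves convergence of trajectories without a rate. The recent paper~\cite{CRT} gives a rate, uniform in time, for small $L^p$ kernels with confinement. Its exponent is below $1/(d+2)$ and it contains a mollification error of the kernel. These works concern a self-interacting population, so they neither contain our result nor follow from it. The specific difficulty here is that a whole population, of unbounded size, has no noise. Its equations have a measurable right-hand side, and they are regularized only by the noise of the other population. To our knowledge no mean-field limit was available in this situation under~\eqref{eq:morrey}.

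The central step is Proposition~\ref{prop:fluct}. We compare the pirates with the Fokker--Planck equation whose drift is generated by the \emph{actual} trajectories of the other ships. The dual solution of this equation anticipates the noise, so It\^o's formula does not apply to it. But its $k$-th Duhamel term is multilinear in the drift, and is thus an average of terms that depend on only $k+1$ trajectories, however large $N$ is. We bound these terms uniformly over $H^1$ trajectories by chaining~\cite{Dud}. The chaining sum converges for every $a<1$. Metric entropy was used for propagation of chaos by Holding~\cite{Hol}, who took suprema over classes of H\"older vector fields. We also borrow the averaging effect of Brownian paths from~\cite{Dav,CG}, stability with respect to negative norms of the drift from~\cite{GL}, and Zvonkin's transformation from~\cite{Zvo,KR}. For single SDEs with Morrey drifts see, e.g., \cite{Kry}.

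Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} describes the model. In Section~\ref{sec:wp} we prove weak existence and uniqueness in law for deterministic controls; we do not claim pathwise uniqueness for the full system. Section~\ref{sec:limit} shows that the limit system is well posed, and Section~\ref{sec:mf} contains the main theorem. In Section~\ref{sec:chaos} we obtain the rate $\eps$ for each pirate trajectory, under deterministic controls. In Section~\ref{sec:control} we deduce $\Gamma$-convergence and show that an optimal control for $\J$ is $C\eps$-optimal among all adapted controls. There we also show that the first and last terms in~\eqref{eq:eps} are sharp, and that in the plane the cost estimate fails for $a=1$. Kernels that grow linearly at infinity are allowed in~\cite{Orl} but not here; the kernels proposed there for the application are compactly supported and are covered.

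\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Basic notation and the class of kernels}
We fix $d\ge2$, $T>0$, $a\in(0,1)$, and
\[
\sigma:=\tfrac{1+a}2<1,\qquad \theta>\tfrac2{1-a},\qquad \varpi(\delta):=\delta(1+|\log\delta|).
\]
We write $\la f,\mu\ra=\int f\dd\mu$, and $P_tf=p_t*f$ is the semigroup generated by $\frac12\Delta$. The space $\M$ consists of the Borel functions, scalar or vector valued, with
\[
\|f\|_\M^2:=\sup_{0<t\le T}t^a\big\|P_t|f|^2\big\|_\infty<\infty .
\]
Covering $\R^d$ by balls of radius $\sqrt t\wedge1$ shows that this is equivalent to~\eqref{eq:morrey}. The norm is translation invariant, so averaging translates does not increase it. In particular $\|P_\tau f\|_\M\le\|f\|_\M$. For a Borel function $h$ on $[0,T]\times\R^d$ we set
\begin{gather*}
\|h\|_\X:=\sup_t\|h_t\|_\M,\qquad \|h\|_{\X_\theta}^\theta:=\int_0^T\|h_t\|_\M^\theta\dd t,\\
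[h]^2:=\sup_{s,x}\int_s^TP_{t-s}|h_t|^2(x)\dd t,\qquad (\G h)_s:=\int_s^TP_{t-s}h_t\dd t ,
\end{gather*}
and $\X:=\{\|h\|_\X<\infty\}$. For a path $\gamma$ we put $f^\gamma_t(y):=f(y-\gamma(t))$, so that $\|f^\gamma\|_\X=\|f\|_\M$. Constants denoted by $C$ do not depend on the exponent $q$ of a moment, whereas those denoted by $C_q$ may.

\subsection{Estimates for the heat equation}

\begin{lemma}\label{lem:heat}
For $f,g\in\M$, $0<t\le T$, and $k=0,1,2$,
\begin{align}
|f|*|\nabla^kp_t|&\le Ct^{-(k+a)/2}\|f\|_\M,& \|\nabla^kP_tf\|_\M&\le Ct^{-k/2}\|f\|_\M,\label{eq:h1}\\
P_t|fg|&\le t^{-a}\|f\|_\M\|g\|_\M,& \|\nabla P_t(fg)\|_\M&\le Ct^{-\sigma}\|f\|_\M\|g\|_\M.\label{eq:h2}
\end{align}
For $h\in\X$, the functions $\G h$ and $\nabla\G h$ are continuous, and
\begin{equation}\label{eq:h3}
\|\G h\|_\infty+\|\nabla\G h\|_\infty+[h]+\sup_{\tau>0}\,[\nabla^2\G P_\tau h]\le C\|h\|_{\X_\theta}.
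\end{equation}
\end{lemma}
\begin{proof}
The inequalities on the left of \eqref{eq:h1}--\eqref{eq:h2} follow from the Cauchy--Schwarz inequality, and the one on the right of~\eqref{eq:h1} from Minkowski's inequality. Next,
\[
P_s(P_t|fg|)^2\le\big\|P_t|fg|\big\|_\infty\,P_tP_s|fg|\le t^{-a}s^{-a}\|f\|^2_\M\|g\|_\M^2 .
\]
Writing $\nabla P_t=\nabla P_{t/2}P_{t/2}$ completes~\eqref{eq:h2}. Continuity and the first three bounds in~\eqref{eq:h3} follow from~\eqref{eq:h1} and H\"older's inequality, by the choice of $\theta$.

For the last bound let $\tilde h=P_\tau h$ and $w=\G\tilde h$, which have bounded space derivatives of all orders. Then $(\partial_t+\frac12\Delta)|\nabla w|^2=|\nabla^2w|^2-2\nabla w\cdot\nabla\tilde h$ and $w_T=0$. We integrate against $p=p_{t-s}(\cdot-x)$ over $(s,T)\times\R^d$ and obtain
\begin{align*}
\iint|\nabla^2w|^2p&\le2\iint\nabla w\cdot\nabla\tilde h\,p=-2\iint\tilde h\,(p\Delta w+\nabla w\cdot\nabla p)\\
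&\le C[\tilde h]\Big(\iint|\nabla^2w|^2p\Big)^{1/2}+C\|\nabla w\|_\infty\|h\|_{\X_\theta}.
\end{align*}
Young's inequality concludes the proof.
\end{proof}

Let $b,f\in\X$. By~\eqref{eq:h1}, the map $h\mapsto b\cdot\nabla\G h$ has norm at most $C\|b\|_\X\lambda^{\sigma-1}$ with respect to $\sup_te^{-\lambda(T-t)}\|h_t\|_\M$. Taking $\lambda$ large, the Neumann series solves
\begin{equation}\label{eq:dual}
h=f+b\cdot\nabla\G h,\qquad\text{with }\ \|h\|_\X\le C(\|b\|_\X)\|f\|_\X .
\end{equation}
If $f$ vanishes after some time, so does $h$.

\subsection{Brownian motions with drift}
Let $S(t)=S(0)+\int_0^t\beta\dd s+B(t)$, where $B$ is an $(\F_t)$-Brownian motion and $\beta$ is progressively measurable. We call $S$ \emph{$\Lambda$-regular} if $\E(\int_s^T|\beta|^2\,|\,\F_s)\le\Lambda$ a.s.\ for every $s$. We abbreviate $g(t,S(t))$ to $g(S)$.

We recall Khasminskii's lemma: if $\zeta\ge0$ is progressive and $\E(\int_r^t\zeta\,|\,\F_r)\le c$ for all $r\in[s,t]$, then $\E((\int_s^t\zeta)^k|\F_s)\le k!\,c^k$, and hence $\E(\exp(\frac1{2c}\int_s^t\zeta)|\F_s)\le2$. We also use that the upper Burkholder--Davis--Gundy constant in $L^q$, $q\ge2$, is at most $C\sqrt q$.

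\begin{lemma}\label{lem:reg}
Let $S$ be $\Lambda$-regular, $g$ Borel, $h\in\X$, and $q\ge1$. With $C$ depending on $\Lambda$:
\begin{enumerate}
\item[(i)] $\E(\int_s^t|g(S)|^2\,|\,\F_s)\le(2+\Lambda)[g\one_{[s,t]}]^2\le C(t-s)^{1-a}\|g\|_\X^2$.
\item[(ii)] $\|\int_0^T|g(S)|^2\|_\Lq q\le C\min\{q[g]^2,\,q^a\|g\|_\X^2\}$. If $g\in\X$, all exponential moments of $\int_0^T|g(S)|^2$ are finite.
\item[(iii)] $\int_0^th(S)\dd s=\G h(0,S(0))-\G h(t,S(t))+\int_0^t\nabla\G h(S)\cdot\mathrm dS$.
\item[(iv)] If $\tilde S$ is $\Lambda$-regular with the same $B$, then $|\nabla\G h(S)-\nabla\G h(\tilde S)|\le G|S-\tilde S|$ for a progressive $G$ with $\E(\int_s^TG^2|\F_s)\le C\|h\|_{\X_\theta}^2$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use the elementary half of the variational formula of~\cite{BD}. Let $T_*$ be a stopping time such that $\int_0^{T_*}|\beta|^2$ is bounded, and let $S_*$ be the process with drift $\beta_*=\beta\one_{[0,T_*]}$. Take $c>[g\one_{[s,t]}]^2$ and set
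\[
A=\frac1{2c}\int_s^t|g(S_*)|^2,\qquad \mathcal E=\exp\Big(-\int_s^t\beta_*\cdot\mathrm dB-\frac12\int_s^t|\beta_*|^2\Big).
\]
Girsanov's theorem and Khasminskii's lemma give $\E(e^A\mathcal E|\F_s)\le2$. By Jensen's inequality, $\E(A+\log\mathcal E|\F_s)\le\log2$. Therefore
\begin{equation}\label{eq:stopped}
\E\Big(\int_s^t\one_{[0,T_*]}|g(S)|^2\Big|\F_s\Big)\le[g\one_{[s,t]}]^2\Big(2+\E\Big(\int_s^t\one_{[0,T_*]}|\beta|^2\Big|\F_s\Big)\Big).
\end{equation}
Letting $T_*\uparrow T$ proves the first inequality. The second follows from the definition of $\|\cdot\|_\M$.

(ii) The first bound is Khasminskii's lemma. Applying that lemma on $k$ equal subintervals gives $\E\exp(\frac1{2c_k}\int_0^T|g(S)|^2)\le2^k$, where $c_k=Ck^{a-1}\|g\|_\X^2$. This gives the exponential moments, and the choice $k=\lceil q\rceil$ gives the second bound.

(iii) For $h\in C_c^\infty$ this is It\^o's formula. The identity is preserved under bounded pointwise convergence, so it holds for bounded Borel $h$. For $h\in\X$ we truncate and use (i) and~\eqref{eq:h3}.

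(iv) Let $G$ be the difference quotient, with $G=0$ where $S=\tilde S$. It is at most
\[
\liminf_{\tau\to0}\int_0^1\big|\nabla^2\G P_\tau h(\lambda S+(1-\lambda)\tilde S)\big|\dd\lambda .
\]
The interpolated processes are $\Lambda$-regular. We conclude by (i), \eqref{eq:h3}, and Fatou's lemma.
\end{proof}

By (i), a regular process spends no time in Lebesgue null sets. For $f\in\M$, the functions $(P_\tau f)(S)$ thus converge a.e.\ on $\Omega\times[0,T]$ and are bounded in $L^2$. Hence
\begin{equation}\label{eq:moll}
\E\int_0^T|P_\tau f-f|(S)\dd t\to0\qquad\text{as }\tau\to0 .
\end{equation}

\begin{lemma}\label{lem:closing}
Consider finitely many processes $S^i=S^i(0)+\int_0^\cdot\beta^i+B^i$ and functions $k_i$ with $\|k_i\|_\X\le A$. Assume that a.s.
\[
\int_0^T|k_i(S^i)|^2<\infty,\qquad|\beta^i|^2\le A\Big(1+\sum_jp_{ij}|k_j(S^j)|^2\Big),
\]
where the $p_{ij}\ge0$ are constants with $\sum_jp_{ij}\le1$. Then all $S^i$ are $\Lambda$-regular, with $\Lambda$ depending only on $A,a,T$.
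\end{lemma}
\begin{proof}
Let $T_*$ be the first time at which $\sum_i\int_0^t|k_i(S^i)|^2$ reaches a given level. Let $D<\infty$ be the supremum, over $i$ and over $0\le t-s\le\delta$, of $\|\E(\int_s^t\one_{[0,T_*]}|k_i(S^i)|^2|\F_s)\|_\infty$. By~\eqref{eq:stopped}, $D\le CA^2\delta^{1-a}(2+A\delta+AD)$. So $D\le1$ for some $\delta=\delta(A,a)$. Now send the level to infinity and sum over subintervals.
\end{proof}

\begin{lemma}\label{lem:absorb}
There is $c_0=c_0(T)>0$ with the following property. Let $\xi$ be continuous and adapted on $[t_0,t_1]$, let $\xi^*(t)=\sup_{[t_0,t]}|\xi|$, and assume $\E\xi^*(t_1)<\infty$. Suppose that
\[
|\xi(t)|\le A+\int_{t_0}^tG|\xi|\dd s+|\mathsf M(t)|,
\]
where $A\ge0$ is a random variable and $\mathsf M$ is a continuous local martingale with $\mathsf M(t_0)=0$ and $\mathrm d\la\mathsf M\ra\le G^2|\xi|^2\dd t$. If $\E(\int_s^{t_1}G^2|\F_s)\le c_0$ for all $s\in[t_0,t_1]$, then $\E\xi^*(t_1)\le2\E A$.
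\end{lemma}
\begin{proof}
Since $\xi^*$ is continuous, adapted, and increasing, Fubini's theorem gives $\E\int G^2\xi^*\le c_0\E\xi^*(t_1)$. Hence
\[
\E\Big(\int G^2|\xi|^2\Big)^{1/2}\le\big(\E\xi^*(t_1)\big)^{1/2}\Big(\E\int G^2\xi^*\Big)^{1/2}\le\sqrt{c_0}\,\E\xi^*(t_1).
\]
By the Cauchy--Schwarz and Davis inequalities, $\E\xi^*(t_1)\le\E A+(\sqrt T+C)\sqrt{c_0}\,\E\xi^*(t_1)$.
\end{proof}

\subsection{Translating a kernel along a path}
A \emph{multiplier} is a function $g=c$ or $g=c\,\partial_j\G h$, where $c=c(t)$ is Borel, $|c|\le1$, and $h$ is scalar with $\|h\|_\X\le1$. Multipliers are uniformly bounded. Part (i) of the next lemma is a Morrey counterpart of~\cite[Lemma~2.4]{GL}.

\begin{lemma}\label{lem:transl}
Let $f$ be scalar with $\|f\|_\M\le1$, let $g$ be a multiplier, and let $\gamma,\gamma'$ be bounded deterministic Borel paths. Set $e=(f^\gamma-f^{\gamma'})g$.
\begin{enumerate}
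\item[(i)] If $S$ is $\Lambda$-regular and $q\ge1$, then $\big\|\sup_t|\int_0^te(S)|\big\|_\Lq q\le C(\Lambda)\,q\,\|\gamma-\gamma'\|_{L^\theta(0,T)}$.
\item[(ii)] If $\|\gamma-\gamma'\|_\infty\le\delta$, then $\|\G e\|_\infty+\|\nabla\G e\|_\X\le C\varpi(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $f^\gamma-f^{\gamma'}=\Div F$ in the sense of distributions, where
\[
F=(\gamma'-\gamma)\int_0^1f^{\lambda\gamma+(1-\lambda)\gamma'}\dd\lambda,\qquad\|F_t\|_\M\le|\gamma(t)-\gamma'(t)| .
\]

(i) Put $D=\|\gamma-\gamma'\|_{L^\theta}$ and write $(\Div F)P_\tau g=\tilde h-F\cdot\nabla P_\tau g$, with $\tilde h=\Div(FP_\tau g)\in\X$. By~\eqref{eq:h3}, $[F]\le CD$ and $[\nabla P_\tau g]\le C$. So Lemma~\ref{lem:reg}(ii) bounds $\int_0^T|F\cdot\nabla P_\tau g|(S)$ by $CqD$ in $\Lq q$.

Since $\G\tilde h=\Div\G(FP_\tau g)$, inequality~\eqref{eq:h3} and Fatou's lemma give $\|\G\tilde h\|_\infty+[\nabla\G\tilde h]\le CD$. Apply Lemma~\ref{lem:reg}(iii) to $\tilde h$. The boundary terms are at most $CD$. The drift term is at most $(\int|\beta|^2)^{1/2}(\int|\nabla\G\tilde h(S)|^2)^{1/2}$, which is bounded by $CqD$ in $\Lq q$ by Khasminskii's lemma and Lemma~\ref{lem:reg}(ii). The martingale satisfies the same bound. Finally, $P_\tau g\to g$ boundedly and pointwise as $\tau\to0$.

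(ii) We may assume $\delta\le1$, since $\|e\|_\X\le C$. If $g=c\,\partial_j\G h$, let $g^\sharp_s=c(s)\int_s^{(s+\delta^2)\wedge T}\partial_jP_{t-s}h_t\dd t$; if $g=c$, let $g^\sharp=0$. Put $g^\flat=g-g^\sharp$. By~\eqref{eq:h1},
\[
\|g^\sharp\|_\X\le C\delta,\qquad\|g^\flat\|_\infty\le C,\qquad\|\nabla g^\flat\|_\X\le C(1+|\log\delta|).
\]
We decompose $e=\Div(Fg^\flat)-F\cdot\nabla g^\flat+(\Div F)g^\sharp$. Then \eqref{eq:h1}--\eqref{eq:h2} yield
\[
\|P_re_t\|_\infty\le C\big(\delta r^{-\sigma}+\varpi(\delta)r^{-a}\big),\qquad\|\nabla P_re_t\|_\M\le C\big(\delta r^{-1}+\varpi(\delta)r^{-\sigma}\big).
\]
For $r<\delta^2$ we replace the second bound by $Cr^{-1/2}$. Integration in $r$ proves (ii).
\end{proof}

\subsection{Metric entropy}
Let $\Gamma_R$ be the closed ball of radius $R$ in $H^1(0,T;\R^d)$. By the theorem of Birman and Solomyak~\cite{BS},
\begin{equation}\label{eq:BS}
\Gamma_R\text{ contains a $\delta$-net for }\|\cdot\|_\infty\text{ with at most }\exp\big(C(1+R/\delta)\big)\text{ elements.}
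\end{equation}

\section{Description of the model}\label{sec:model}

A dilation of space normalizes the diffusion coefficient $\kappa>0$ of~\cite{Orl} to $2\kappa=1$. For $N\ge2$ and $M,L\ge1$, the system is
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
\dot X_n&=v_n^N(X)\Big(\rr(X_n)+\frac1M\sum_m\Kcp(X_n-Y_m)\Big),&X_n(0)&=X_n^0,\\
\mathrm dY_m&=b(t,Y_m)\dd t+\mathrm dW_m,&Y_m(0)&=Y_m^0,\\
\dot Z_\ell&=\frac1L\sum_{\ell'}\Kgg(Z_\ell-Z_{\ell'})+u_\ell,&Z_\ell(0)&=Z^0_\ell,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
v_n^N(X)&=v\Big(\frac1{N-1}\sum_{n'}\eta(X_n,X_n-X_{n'})\Big),\\
b(t,y)&=\frac1L\sum_\ell\Kpg(y-Z_\ell(t))-\frac1N\sum_n\Kpc(y-X_n(t)).
\end{align*}
We assume the following:
\begin{itemize}
\item[(H1)] The kernels $\Kcp,\Kpc,\Kpg\colon\R^d\to\R^d$ and $H\colon\R^d\to\R$ belong to $\M$.
\item[(H2)] The functions $\rr\colon\R^d\to\R^d$, $\eta\colon\R^d\times\R^d\to[0,\infty)$, and $v\colon[0,\infty)\to[0,v_{\max}]$ are bounded and Lipschitz, and $\Kgg$ is Lipschitz.
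\item[(H3)] The control set $\U\subset\R^{d\times L}$ is compact and convex. The points $X_n^0$, $Z_\ell^0$, the columns of the elements of $\U$, and the support of a probability measure $\muc_0$ lie in $\bar B_{R_0}$. The $Y_m^0$ are i.i.d.\ with an arbitrary law $\mup_0$.
\end{itemize}
From now on $C$ may depend on $d,a,\theta,T,R_0$ and on the bounds in (H1)--(H2). Unless stated otherwise, it does not depend on $N$, $M$, $L$, $\mup_0$, or the control. By Gr\"onwall's inequality, $|Z_\ell|+|\dot Z_\ell|\le C$.

\begin{definition}\label{def:sol}
A \emph{solution} of~\eqref{eq:model} consists of a filtered probability space with a $dM$-dimensional $(\F_t)$-Brownian motion $(W_1,\dots,W_M)$, a progressively measurable $\U$-valued control $u$, and continuous adapted processes $X,Y,Z$. They must satisfy~\eqref{eq:model} in integral form, and the functions $\Kcp(X_n-Y_m)$, $\Kpc(Y_m-X_n)$, $\Kpg(Y_m-Z_\ell)$ must belong to $L^2(0,T)$ a.s.
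\end{definition}

The empirical measures and the realized cost of a solution are
\[
\nuc_t=\frac1N\sum_n\delta_{X_n(t)},\qquad\nup_t=\frac1M\sum_m\delta_{Y_m(t)},\qquad\mathcal C=\frac12\int_0^T|u|^2\dd t+\int_0^T\la H*\nup_t,\nuc_t\ra\dd t .
\]
We set $w:=\W_1(\nuc_0,\muc_0)$, so that $\eps=M^{-1/2}+N^{-1}+w$.

\section{Well-posedness of the ODE/SDE/ODE model}\label{sec:wp}

\begin{lemma}\label{lem:apriori}
Assume {\rm(H1)--(H3)}. For every solution, the processes $Y_m$, $Y_m-X_n$, and $Y_m-Z_\ell$ are $C$-regular. Moreover, $\E(\int_s^t|\dot X_n|^2|\F_s)\le C(t-s)^{1-a}$ and $\E\|X_n\|_{H^1}^q\le C_q$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:closing} to these three families of processes, with $k=0$, $k=|\Kcp(-\,\cdot)|+|\Kpc|$, and $k=|\Kpg|$, respectively. Its hypothesis follows from Jensen's inequality, because all interactions are averages. The bounds on $X_n$ then follow from Lemma~\ref{lem:reg}(i)--(ii).
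\end{proof}

In particular, by Lemma~\ref{lem:reg}(ii) and Novikov's criterion,
\begin{equation}\label{eq:girs}
\mathcal E:=\exp\Big(-\sum_m\int_0^Tb(Y_m)\cdot\mathrm dW_m-\frac12\sum_m\int_0^T|b(Y_m)|^2\dd t\Big)
\end{equation}
is a probability density. Under $\mathcal E\PP$, the process $Y-Y(0)$ is an $(\F_t)$-Brownian motion.

\begin{proposition}\label{prop:wp}
Assume {\rm(H1)--(H3)} and let $u\in L^\infty([0,T];\U)$ be deterministic. Then~\eqref{eq:model} has a solution, and the law of $(X,Y)$ is unique.
\end{proposition}
\begin{proof}
In this proof constants may depend on $N$ and $M$.

\step{1}{Existence} Replace each of $K=\Kcp,\Kpc,\Kpg$ by $P_\tau K$, which is bounded and Lipschitz. The corresponding solutions satisfy Lemma~\ref{lem:apriori} uniformly in $\tau$, so the laws of $(X^\tau,Y^\tau,W)$ are tight. By Skorokhod's theorem we may assume that they converge uniformly, a.s., along a sequence $\tau\to0$.

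Let $S^\tau\to S$ be the argument of one of the kernels. Lemma~\ref{lem:reg}(i) gives $\E\int_0^T\one_A(S^\tau)\le C[\one_A]^2\le C|A|^{1/d}$. This bound passes to $S$, first for open and then for Borel sets $A$. By the theorems of Egorov and Lusin, $(P_\tau K)(S^\tau)\to K(S)$ in measure on $\Omega\times[0,T]$. These functions are bounded in $L^2$, so they converge in $L^1$ and the limit belongs to $L^2$. The limit processes, with the filtration they generate, form a solution.

\step{2}{Reduction} Under $\mathcal E\PP$ the pair $(X,Y)$ solves the system with $\Kpc=\Kpg=0$, and $\mathcal E$ is a functional of $(X,Y)$. By the Yamada--Watanabe argument, it is enough to prove pathwise uniqueness for this reduced system. So let $X,\tilde X$ be two solutions with $Y=Y^0+W$ that agree up to time $t_0$. Let $t_1=(t_0+\delta)\wedge T$.

\step{3}{A Zvonkin transformation with a parameter} On $\R^{dM}$ define $k(z)=\frac1M\sum_m\Kcp(z_m)$ and $\mathsf D=\sum_m\nabla_{z_m}$. Then $k\in\M(\R^{dM})$, and Section~\ref{sec:prelim} applies in dimension $dM$. Let
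\[
h_0=\one_{[t_0,t_1]}k,\qquad h_{j+1}=\one_{[t_0,t_1]}(\mathsf D\G h_j)k,\qquad U(\alpha,\cdot)=\sum_{j\ge0}\alpha^{j+1}\G h_j .
\]
By~\eqref{eq:h3}, $\|h_j\|_{\X_\theta}\le(C\delta^{1/\theta})^{j+1}$. For small $\delta$ and $\alpha\in[0,v_{\max}]$ we thus have $|\mathsf DU|\le\frac12$ and $|\nabla\partial_\alpha U|\le C$. Moreover, $\sum_j\alpha^{j+1}h_j=\alpha(I+\mathsf DU)k$ on $[t_0,t_1]$.

Fix $n$ and set $\alpha=v^N_n(X)$, $\tilde\alpha=v_n^N(\tilde X)$, $S=(X_n-Y_m)_m$, and $\tilde S=(\tilde X_n-Y_m)_m$. The last two processes are regular and have the same Brownian motion $-W$. Lemma~\ref{lem:reg}(iii) and the product rule, applied term by term, give
\[
\mathrm d\big(\tilde X_n+U(\alpha,t,\tilde S)\big)=(I+\mathsf DU)\big(\tilde\alpha\,\rr(\tilde X_n)+(\tilde\alpha-\alpha)k(\tilde S)\big)\dd t+\dot\alpha\,\partial_\alpha U\dd t-\nabla U\dd W ,
\]
where the derivatives of $U$ are evaluated at $(\alpha,t,\tilde S)$. The same identity holds without tildes. We subtract the two and use $|\mathsf DU|\le\frac12$, $|\dot\alpha|\le C|\dot X|$, and $|\tilde\alpha-\alpha|\le C|X-\tilde X|$. Doing this for all $n$, we see that $\xi=X-\tilde X$ satisfies the inequality of Lemma~\ref{lem:absorb} with $A=0$. Here $G$ is a constant times the sum of $1+|\dot X|$, of the processes $|k(\tilde S)|$, and of the difference quotients of $\nabla U$. By Lemmas~\ref{lem:apriori} and~\ref{lem:reg}(i),(iv),
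\[
\E\Big(\int_s^{t_1}G^2\Big|\F_s\Big)\le C(\delta^{1-a}+\delta^{2/\theta}).
\]
Hence $X=\tilde X$ on $[t_0,t_1]$ for a small $\delta$ independent of $t_0$. Iteration concludes the proof.
\end{proof}

Thus $\J_{N,M}(u):=\E\,\mathcal C$ is well defined for deterministic controls.

\section{The limit PDE/PDE/ODE system}\label{sec:limit}

With the notation $\eta*_2\mu(x)=\int\eta(x,x-x')\dd\mu(x')$, the limit system of~\cite{Orl} is
\begin{equation}\label{eq:limit}
\left\{\begin{aligned}
&\partial_t\muc+\Div\big(v(\eta*_2\muc)(\rr+\Kcp*\mup)\muc\big)=0,\\
&\partial_t\mup-\tfrac12\Delta\mup+\Div(\bar b\mup)=0,\qquad\bar b_t=\frac1L\sum_\ell\Kpg(\cdot-Z_\ell(t))-\Kpc*\muc_t ,
\end{aligned}\right.
\end{equation}
with initial data $\muc_0,\mup_0$ and with $Z$ as in~\eqref{eq:model}. A convolution is set equal to zero where it does not converge absolutely. Solutions are narrowly continuous curves of probability measures with integrable fluxes that solve the equations in distributions. The limit cost is
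\[
\J(u)=\frac12\int_0^T|u|^2\dd t+\int_0^T\la H*\mup_t,\muc_t\ra\dd t .
\]

\begin{lemma}\label{lem:FP}
Let $b\in\X$. The equation $\partial_t\rho-\frac12\Delta\rho+\Div(b\rho)=0$, $\rho_0=\mup_0$, has a unique solution $\rho=\rho[b]$. It consists of the time marginals of a $\Lambda$-regular process, with $\Lambda=\Lambda(\|b\|_\X)$. If $f\in\X$ and $h$ solves~\eqref{eq:dual}, then
\begin{equation}\label{eq:rep}
\int_0^T\la f_t,\rho_t\ra\dd t=\la(\G h)_0,\mup_0\ra,\qquad\int_0^T\la|f_t|^2,\rho_t\ra\dd t\le C(\|b\|_\X)\|f\|_\X^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reg}(ii) for Brownian motion, Girsanov's theorem gives a weak solution of $\mathrm dS=b(S)\dd t+\mathrm dB$ with initial law $\mup_0$ and $\int|b(S)|^2<\infty$ a.s. It is regular by Lemma~\ref{lem:closing}. This proves existence and, by Lemma~\ref{lem:reg}(i), the inequality in~\eqref{eq:rep}.

Now let $\rho$ be any solution. Testing the equation with $\G h$ gives
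\begin{equation}\label{eq:duh}
\int_0^T\la h-b\cdot\nabla\G h,\rho\ra\dd t=\la(\G h)_0,\mup_0\ra
\end{equation}
for $h\in C_c^\infty$. Since $\int\la|b|,\rho\ra<\infty$, this extends to bounded Borel $h$ by bounded pointwise limits. It then extends to $h\in\X$ by monotone convergence and~\eqref{eq:h3}. This proves the identity in~\eqref{eq:rep}, which determines $\rho$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $b=\int K_i^{\gamma_i}\dd\pi(i)$ and $b'=\int K_i^{\gamma'_i}\dd\pi(i)$, where $\pi$ is a positive measure of mass $2$, $K_i\in\{\Kpg,-\Kpc\}$, and the paths are continuous. For $f\in\M$, continuous paths $\gamma,\gamma'$, and a Borel function $c$ with $|c|\le1$,
\[
\Big|\int_0^tc\big(\la f^\gamma,\rho[b]\ra-\la f^{\gamma'},\rho[b']\ra\big)\dd s\Big|\le C\|f\|_\M\Big(\|\gamma-\gamma'\|_{L^\theta(0,t)}+\int\|\gamma_i-\gamma_i'\|_{L^\theta(0,t)}\dd\pi(i)\Big).
\]
\end{lemma}
\begin{proof}
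Let $f$ be scalar with $\|f\|_\M\le1$, and let $h$ solve~\eqref{eq:dual} with source $c\one_{[0,t]}f^\gamma$. By~\eqref{eq:rep} for $b$ and~\eqref{eq:duh} for $b'$, the integral on the left equals
\[
\int_0^t\la c(f^\gamma-f^{\gamma'}),\rho[b']\ra\dd s+\iint_0^t\la(K_i^{\gamma_i}-K_i^{\gamma_i'})\cdot\nabla\G h,\rho[b']\ra\dd s\dd\pi(i).
\]
The components of $\nabla\G h$ are multipliers, up to a constant factor. Apply Lemma~\ref{lem:transl}(i) to the regular process with marginals $\rho[b']$, after setting all paths equal to zero on $(t,T]$.
\end{proof}

Let $\mm$ be a probability measure on $C([0,T];\R^d)$ with time marginals $\mm_t$. Let $\rho$ solve the second equation of~\eqref{eq:limit} with $\mm_t$ in place of $\muc_t$. For a continuous path $\gamma$ define
\[
\V_t(\gamma,\mm,Z)=\int_0^tv\big(\eta*_2\mm_s(\gamma(s))\big)\big(\rr+\Kcp*\rho_s\big)(\gamma(s))\dd s .
\]
We have $\Kcp*\rho_s(\gamma(s))=\la\check K_s^\gamma,\rho_s\ra$, where $\check K=\Kcp(-\,\cdot)$. By~\eqref{eq:rep}, this function is bounded by $C$ in $L^2(0,T)$, and so $\|\V\|_{H^1}\le C$. Moreover, for every coupling $\pi$ of $\mm$ and $\mm'$,
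\begin{multline}\label{eq:V}
|\V_t(\gamma,\mm,Z)-\V_t(\gamma',\mm',Z')|\\
\le C\Big(\|\gamma-\gamma'\|_{L^\theta(0,t)}+\int\|\chi-\chi'\|_{L^\theta(0,t)}\dd\pi(\chi,\chi')+\max_\ell\|Z_\ell-Z'_\ell\|_\infty\Big).
\end{multline}
Indeed, the change in the factor $v$ is controlled by (H2), the Cauchy--Schwarz inequality, and the $L^2$ bound above. The change in $\rr$ is controlled by (H2), and the change in the convolution by Lemma~\ref{lem:stab}.

\begin{proposition}\label{prop:limit}
Assume {\rm(H1)--(H3)}. For every $u\in L^\infty([0,T];\U)$, system~\eqref{eq:limit} has a unique solution. There are paths $\Phi_x$, $x\in\bar B_{R_0}$, whose law $\mm$ under $\muc_0$ has marginals $\muc_t$, such that
\[
\Phi_x=x+\V(\Phi_x,\mm,Z),\qquad\|\Phi_x\|_{H^1}\le C,\qquad\|\Phi_x-\Phi_{x'}\|_\infty\le C|x-x'| .
\]
The map $Z\mapsto\Phi$ is Lipschitz for the uniform norms.
\end{proposition}
\begin{proof}
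Iterate the map $\Phi\mapsto(x+\V(\Phi_x,\mm,Z))_x$ in $C(\bar B_{R_0}\times[0,T])$, where $\mm$ is the law of $x\mapsto\Phi_x$ under $\muc_0$. By~\eqref{eq:V}, the distances $D_k(t)$ between consecutive iterates at time $t$, taken uniformly in $x$, satisfy $D_{k+1}(t)^\theta\le C\int_0^tD_k^\theta$. So the iterates converge to a fixed point, which yields a solution of~\eqref{eq:limit}. The Lipschitz bounds follow from~\eqref{eq:V}, raised to the power $\theta$, and Gr\"onwall's inequality.

Conversely, let $(\muc,\mup)$ be a solution. Then $\bar b\in\X$, and $\mup=\rho[\bar b]$ by Lemma~\ref{lem:FP}. Since $(|\check K|^2*\muc_t)^{1/2}$ belongs to $\X$, \eqref{eq:rep} shows that the velocity of $\muc$ is square integrable with respect to $\mathrm d\muc_t\dd t$. By the superposition principle~\cite[Theorem~8.2.1]{AGS}, the $\muc_t$ are therefore the marginals of a measure $\mm'$ carried by integral curves, that is, by solutions of $\gamma=\gamma(0)+\V(\gamma,\mm',Z)$. Couple $\gamma$ with $\Phi_{\gamma(0)}$. Their difference is bounded, and~\eqref{eq:V} and Gr\"onwall's inequality show that it vanishes.
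\end{proof}

\section{Mean-field limit for a large number of pirate and commercial ships}\label{sec:mf}

If $u$ is random, then $\muc$, $\mup$, $\Phi$, and $\J(u)$ denote the objects of Section~\ref{sec:limit} computed for each realization of $u$. They are measurable by Proposition~\ref{prop:limit} and Lemma~\ref{lem:stab}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)} and let $1\le q<\infty$. For all $N\ge2$ and $M,L\ge1$, every solution of~\eqref{eq:model}, with any progressively measurable control, satisfies
\begin{gather}
\max_n\big\|\,\|X_n-\Phi_{X_n^0}\|_\infty\big\|_\Lq q+\big\|\sup_t\W_1(\nuc_t,\muc_t)\big\|_\Lq q\le C_q\,\eps,\label{eq:main1}\\
\Big\|\sup_t\Big|\int_0^t\la f,\nup_s-\mup_s\ra\dd s\Big|\,\Big\|_\Lq q\le C_q\|f\|_\M\,\eps\qquad\text{for every }f\in\M,\label{eq:main2}\\
\|\mathcal C-\J(u)\|_\Lq q\le C_q\,\eps .\label{eq:main3}
\end{gather}
\end{theorem}

We first compare $\nup$ with $\rho[b]$, where $b$ is the random drift in~\eqref{eq:model} and the Fokker--Planck equation is solved separately for each realization.

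\begin{proposition}\label{prop:fluct}
Under the assumptions of Theorem~\ref{thm:main}, let $\gamma=0$ or $\gamma=X_n$ for some $n$, and let $f\in\M$. Then
\[
\Big\|\sup_t\Big|\int_0^t\la f^\gamma_s,\nup_s-\rho_s[b]\ra\dd s\Big|\,\Big\|_\Lq q\le C_q\|f\|_\M M^{-1/2}.
\]
\end{proposition}
\begin{proof}
Let $f$ be scalar with $\|f\|_\M\le1$, and let $q\ge2$. Write $b=\sum_i\alpha_iK_i^{\gamma_i}$, where $i$ runs over the guard and commercial ships, $\gamma_i$ is the trajectory of ship $i$, $K_i\in\{\Kpg,-\Kpc\}$, and $\alpha_i\in\{1/L,1/N\}$. Note that $\sum_i\alpha_i=2$. Fix $\tau>0$. All constants below are independent of $\tau$.

\step{1}{A random linear functional} For bounded Borel $h$, define pathwise
\[
\RR(h)=\int_0^T\la h-b\cdot\nabla\G h,\nup\ra\dd s-\la(\G h)_0,\mup_0\ra,\qquad\mathfrak d(h)=\|\G h\|_\infty+\|\nabla\G h\|_\X .
\]
On the event $\{\int\la|b|,\nup\ra<\infty\}$, which has probability one, $\RR$ is linear. It is also continuous along uniformly bounded sequences that converge pointwise for a.e.\ time. For deterministic $h$, Lemma~\ref{lem:reg}(iii) gives
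\[
\RR(h)=\la(\G h)_0,\nup_0-\mup_0\ra+\frac1M\sum_m\int_0^T\nabla\G h(Y_m)\cdot\mathrm dW_m .
\]
Hoeffding's inequality applies to the first term. By Lemma~\ref{lem:reg}(ii), the quadratic variation of the second is at most $CM^{-1}q^a\|\nabla\G h\|_\X^2$ in $\Lq{q/2}$. Hence
\begin{equation}\label{eq:R}
\|\RR(h)\|_\Lq q\le CM^{-1/2}q^\sigma\mathfrak d(h)\qquad\text{for all }q\ge2 .
\end{equation}

\step{2}{Duhamel terms} Take a time $t$, deterministic paths $\chi_0,\dots,\chi_k$, and kernels $Q_1,\dots,Q_k$ in $\{P_\tau\Kpg,-P_\tau\Kpc\}$. Define
\[
h_0=\one_{[0,t]}(P_\tau f)^{\chi_0},\qquad h_l=Q_l^{\chi_l}\cdot\nabla\G h_{l-1}\quad(1\le l\le k).
\]
The mollified kernels are bounded and Lipschitz, so $\RR(h_k)$ is continuous in $(t,\chi_0,\dots,\chi_k)$ for the uniform norm.

Consider the operators $\mathcal T_lg=\nabla\G(Q_l^{\chi_l}\cdot g)$. By \eqref{eq:h1}--\eqref{eq:h2},
\[
\|(\mathcal T_lg)_s\|\le C\int_s^T(r-s)^{-\sigma}\|g_r\|\dd r
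\]
both for $\|\cdot\|=\|\cdot\|_\infty$ and for $\|\cdot\|=\|\cdot\|_\M$. With the weight $e^{-\lambda(T-s)}$ and $\lambda$ large, each $\mathcal T_l$ has norm at most $1/8$. A product of $k$ of them therefore has norm at most $C8^{-k}$, on bounded functions and on $\X$. Also, $\|\G(Q_l^{\chi_l}\cdot g)\|_\infty\le C\|g\|_\X$ by~\eqref{eq:h2}. In particular, $\|h_k\|_\X+\mathfrak d(h_k)\le C8^{-k}$.

Let $h_k'$ be built from the same kernels and from parameters with $|t-t'|\le\delta^2$ and $\|\chi_l-\chi_l'\|_\infty\le\delta$, where $\delta\le3$. We claim that
\begin{equation}\label{eq:incr}
\mathfrak d(h_k-h_k')\le C(k+1)8^{-k}\varpi(\delta).
\end{equation}
To see this, change the parameters one at a time. Changing $t$ alters $h_0$ by a function with $\mathfrak d\le C\delta$, by~\eqref{eq:h1}. Changing $\chi_l$ alters $h_l$ by a function with $\mathfrak d\le C8^{-l}\varpi(\delta)$, by Lemma~\ref{lem:transl}(ii). Indeed, $\one_{[0,t]}$ is a multiplier, and each component of $\nabla\G h_{l-1}$ is $C8^{-l}$ times a multiplier. The remaining $k-l$ operators contribute a factor $C8^{-(k-l)}$. This proves~\eqref{eq:incr}.

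\step{3}{Chaining} For $R\ge1$, let $\Sigma_{k,R}$ be the supremum of $|\RR(h_k)|$ over all $t$, all choices of kernels, and all $\chi_0,\dots,\chi_k\in\Gamma_R$. At level $j\ge0$, approximate $t$ within $4^{-j}$ and each path within $2^{-j}$. By~\eqref{eq:BS}, this takes at most $e^{q_j}$ parameter values, where $q_j=C(k+1)R2^j$.

The $\Lq q$ norm of the maximum of $e^{2q_j}$ random variables is at most $e^2$ times the largest of their $\Lq{q\vee q_j}$ norms. We write $\RR(h_k)$ as its value at level $0$ plus the sum of the increments between consecutive levels. By \eqref{eq:R} and~\eqref{eq:incr},
\[
\|\Sigma_{k,R}\|_\Lq q\le\frac{C_q(k+1)8^{-k}}{\sqrt M}\sum_{j\ge0}\varpi(2^{-j})\,q_j^\sigma\le\frac{C_q(k+1)^28^{-k}R^\sigma}{\sqrt M}.
\]
The series converges because $\sigma<1$. Setting $\Sigma_k=\sum_{l\ge0}2^{-l}\Sigma_{k,2^l}$, we obtain
\begin{equation}\label{eq:unif}
|\RR(h_k)|\le2\Sigma_k\Big(1+\sum_{l=0}^k\|\chi_l\|_{H^1}\Big),\qquad\|\Sigma_k\|_\Lq q\le\frac{C_q(k+1)^28^{-k}}{\sqrt M}.
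\end{equation}
The first inequality holds simultaneously for all parameters with paths in $H^1$.

\step{4}{Inserting the trajectories} Fix a realization and a time $t$. Let $h_{i_1\dots i_k}$ be the function $h_k$ with $\chi_0=\gamma$, $\chi_l=\gamma_{i_l}$, and $Q_l=P_\tau K_{i_l}$. The series
\[
h=\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}\alpha_{i_1}\cdots\alpha_{i_k}\,h_{i_1\dots i_k}
\]
converges uniformly. Its sum solves $h=h_0+P_\tau b\cdot\nabla\G h$, and $\|\nabla\G h\|_\infty\le C$. By~\eqref{eq:rep},
\[
\RR(h)=\int_0^t\la(P_\tau f)^\gamma,\nup-\rho[P_\tau b]\ra\dd s+\int_0^T\la(P_\tau b-b)\cdot\nabla\G h,\nup\ra\dd s .
\]
On the other hand, \eqref{eq:unif} gives
\[
|\RR(h)|\le\sum_{k\ge0}2^{k+1}\Sigma_k\Big(1+\|\gamma\|_{H^1}+k\sum_i\alpha_i\|\gamma_i\|_{H^1}\Big).
\]
The right-hand side does not depend on $t$. By H\"older's inequality and Lemma~\ref{lem:apriori}, its $\Lq q$ norm is at most $C_qM^{-1/2}$.

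It remains to let $\tau\to0$. By~\eqref{eq:moll} and Lemma~\ref{lem:apriori}, the integral $\int_0^T\la|P_\tau b-b|+|(P_\tau f-f)^\gamma|,\nup\ra\dd s$ tends to zero in probability. Since $P_\tau$ averages translations of mean length $C\sqrt\tau$, Lemma~\ref{lem:stab} gives
\[
\sup_t\Big|\int_0^t\big(\la(P_\tau f)^\gamma,\rho[P_\tau b]\ra-\la f^\gamma,\rho[b]\ra\big)\dd s\Big|\le C\sqrt\tau .
\]
Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $q\ge\theta$. Let $\mm^N=\frac1N\sum_n\delta_{X_n}$ and $\rho=\rho[b]$.

\step{1}{Consistency} We have $X_n=X_n^0+\V(X_n,\mm^N,Z)+E_n$, where
\[
E_n(t)=\int_0^tv_n^N(X)\la\check K^{X_n},\nup-\rho\ra\dd s+\int_0^t\big(v_n^N(X)-v(\eta*_2\nuc(X_n))\big)(\rr+\Kcp*\rho)(X_n)\dd s .
\]
The second integral is at most $C/N$, by (H2) and~\eqref{eq:rep}. In the first one we integrate by parts, using
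\[
\Big|\frac{\mathrm d}{\mathrm dt}v_n^N(X)\Big|\le C\Big(|\dot X_n|+\frac1N\sum_{n'}|\dot X_{n'}|\Big).
\]
Proposition~\ref{prop:fluct}, Lemma~\ref{lem:apriori}, and H\"older's inequality then give $\|\,\|E_n\|_\infty\|_\Lq q\le C_q(M^{-1/2}+N^{-1})$.

\step{2}{Stability} Let $\pi_0$ be a probability measure on $\{1,\dots,N\}\times\bar B_{R_0}$ whose first marginal is uniform, whose second marginal is $\muc_0$, and which satisfies $\int|X_n^0-x|\dd\pi_0=w$. The map $(n,x)\mapsto(X_n,\Phi_x)$ turns $\pi_0$ into a coupling of $\mm^N$ and $\mm$. With $\xi_n=|X_n-\Phi_{X_n^0}|$ we have $|X_n-\Phi_x|\le\xi_n+C|X_n^0-x|$. So~\eqref{eq:V} gives
\[
\xi_n(t)^\theta\le C\Big(\|E_n\|_\infty^\theta+w^\theta+\int_0^t\xi_n^\theta\dd s+\frac1N\sum_{n'}\int_0^t\xi_{n'}^\theta\dd s\Big).
\]
Apply Gr\"onwall's inequality first to the average over $n$ and then to each $n$. This yields
\[
\|\xi_n\|_\infty^\theta\le C\Big(\|E_n\|_\infty^\theta+\frac1N\sum_{n'}\|E_{n'}\|_\infty^\theta+w^\theta\Big).
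\]
Hence $\|\xi_n\|_\infty$ and $D:=\int\|X_n-\Phi_x\|_\infty\dd\pi_0$ are at most $C_q\eps$ in $\Lq q$. Since $\sup_t\W_1(\nuc_t,\muc_t)\le D$, this proves~\eqref{eq:main1}.

\step{3}{Observables and cost} For~\eqref{eq:main2}, write $\nup-\mup=(\nup-\rho)+(\rho-\mup)$. The first part is handled by Proposition~\ref{prop:fluct} with $\gamma=0$. The second contributes at most $C\|f\|_\M D$, by Lemma~\ref{lem:stab}. Similarly, with $\check H=H(-\,\cdot)$,
\[
\mathcal C-\J(u)=\frac1N\sum_n\int_0^T\la\check H^{X_n},\nup-\rho\ra\dd s+\iint_0^T\big(\la\check H^{X_n},\rho\ra-\la\check H^{\Phi_x},\mup\ra\big)\dd s\dd\pi_0 ,
\]
and the same two results give~\eqref{eq:main3}.
\end{proof}

\section{Propagation of chaos}\label{sec:chaos}

\begin{theorem}\label{thm:chaos}
Assume {\rm(H1)--(H3)}, let $u$ be deterministic, and consider a solution of~\eqref{eq:model}. The equation
\[
\mathrm d\bar Y_m=\bar b(t,\bar Y_m)\dd t+\mathrm dW_m,\qquad\bar Y_m(0)=Y_m^0,
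\]
has a strong solution, unique among those with $\bar b(\bar Y_m)\in L^2(0,T)$ a.s. The processes $\bar Y_m$ are i.i.d.\ with marginals $\mup_t$, and
\[
\max_m\E\|Y_m-\bar Y_m\|_\infty\le C\eps .
\]
\end{theorem}
\begin{proof}
\step{1}{Zvonkin's transformation} Divide $[0,T]$ into intervals $[t_0,t_1]$ of length at most $\delta$. On each of them let $U=\G h$, where $h$ solves~\eqref{eq:dual} componentwise, with drift and source both equal to $\one_{[t_0,t_1]}\bar b$. Then $\|h\|_\X\le C$ and $\|h\|_{\X_\theta}\le C\delta^{1/\theta}$, so $|\nabla U|\le\frac12$ for small $\delta$. For a $C$-regular process $S$ with drift $\beta$ and Brownian motion $W_m$, Lemma~\ref{lem:reg}(iii) gives on $[t_0,t_1]$
\[
\mathrm d(S+U(S))=(I+\nabla U(S))(\beta-\bar b(S))\dd t+(I+\nabla U(S))\dd W_m .
\]
Any solution $\bar Y_m$ is $C$-regular by Lemma~\ref{lem:closing}, and for it the drift term vanishes. Subtract the two identities and apply Lemmas~\ref{lem:reg}(iv) and~\ref{lem:absorb}, with a fixed small $\delta$. If $S(0)=\bar Y_m(0)$, iteration over the intervals gives
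\begin{equation}\label{eq:zv}
\E\|S-\bar Y_m\|_\infty\le C\sum_{[t_0,t_1]}\E\sup_{t\in[t_0,t_1]}\Big|\int_{t_0}^t(I+\nabla U(S))(\beta-\bar b(S))\dd s\Big| .
\end{equation}
This implies pathwise uniqueness. Strong existence follows from the weak existence in Lemma~\ref{lem:FP} and the Yamada--Watanabe theorem. In particular, the $\bar Y_m$ are i.i.d.

Now take $S=Y_m$. With $\pi_0$ as in the previous proof, $b-\bar b=\int\big((\Kpc)^{\Phi_x}-(\Kpc)^{X_n}\big)\dd\pi_0$. For a multiplier $g$, a scalar $f\in\M$, and a path $y$, consider the pseudometric
\[
\mathsf d_y(\gamma,\gamma')=\sup_t\Big|\int_0^t\big((f^\gamma-f^{\gamma'})g\big)(s,y(s))\dd s\Big| .
\]
When $f$ is a component of $\Kpc$, Lemma~\ref{lem:transl}(i) gives $\E\,\mathsf d_{Y_m}(\Phi_{X_n^0},\Phi_x)\le C|X_n^0-x|$. Also, $\E\|Y_m-\bar Y_m\|_\infty$ does not depend on $m$, by uniqueness in law. So by~\eqref{eq:zv} it suffices to show, for each $n$ and with $\bar X=\Phi_{X_n^0}$, that
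\begin{equation}\label{eq:goal}
\E\,\frac1M\sum_m\mathsf d_{Y_m}(X_n,\bar X)\le C\eps .
\end{equation}
By~\eqref{eq:moll} we may replace $f$ by $P_\tau f$, provided that $C$ does not depend on $\tau$. Then $\mathsf d_y$ is continuous for the uniform norm.

\step{2}{A maximal inequality} Let $\mathcal N$ be a finite family of Borel functionals $\varphi\ge0$ on path space such that $\sup_x\E e^{\varphi(x+B)}\le2$, where $B$ is a Brownian motion. We claim that
\begin{equation}\label{eq:max}
\Big\|\max_{\varphi\in\mathcal N}\frac1M\sum_m\varphi(Y_m)\Big\|_\Lq2\le C\Big(1+\frac{\log\#\mathcal N}M\Big).
\end{equation}
With $\mathcal E$ as in~\eqref{eq:girs}, the random variable
\[
\zeta=\max_\varphi\sum_m\varphi(Y_m)+\log\mathcal E-\log\#\mathcal N-M\log2
\]
satisfies $\E e^\zeta\le1$, so $\|\zeta^+\|_\Lq2\le C$. Moreover $\|\log\mathcal E\|_\Lq2\le CM$, by Lemmas~\ref{lem:apriori} and~\ref{lem:reg}(ii). This proves~\eqref{eq:max}.

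For deterministic paths with $\|\gamma-\gamma'\|_\infty\le\delta$ and every $q\ge2$ we have
\[
\|\mathsf d_{x+B}(\gamma,\gamma')\|_\Lq q\le C\min\{q\delta,\,q^\sigma\varpi(\delta)\}.
\]
The first bound is Lemma~\ref{lem:transl}(i). The second follows from Lemma~\ref{lem:transl}(ii) and Lemma~\ref{lem:reg}(ii)--(iii). Thus, for large $C$, both $\mathsf d_y(\gamma,\gamma')/(C\delta)$ and $(\mathsf d_y(\gamma,\gamma')/(C\varpi(\delta)))^{1/\sigma}$ are admissible functionals of $y$ in~\eqref{eq:max}.

\step{3}{Chaining} For $R\ge1$ and $j\in\mathbb Z$, let $\mathcal N_j$ be a $2^{-j}$-net of $\Gamma_R$ as in~\eqref{eq:BS}, with $0$ added. Let $\Theta_{j,R}$ be the maximum of $\frac1M\sum_m\mathsf d_{Y_m}(\bar X+\chi,\bar X+\chi')$ over all $\chi\in\mathcal N_j$ and $\chi'\in\mathcal N_{j-1}$ with $\|\chi-\chi'\|_\infty\le3\cdot2^{-j}$. Step~2 and Jensen's inequality give
\[
\|\Theta_{j,R}\|_\Lq2\le\begin{cases}CR2^{-j}&\text{if }2^j\le M,\\ C\varpi(2^{-j})(R2^j/M)^\sigma&\text{if }2^j>M.\end{cases}
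\]
The bounds in the second line add up to at most $CR(1+\log M)/M\le CRM^{-1/2}$.

Let $\xi=X_n-\bar X$, and let $A_l$ be the event that $l$ is the least nonnegative integer with $\xi\in\Gamma_{2^l}$. On $A_l$, approximate $\xi$ at level $j$ by $0$ if $\|\xi\|_\infty\le2^{-j}$, and by a nearest point of the net otherwise. This gives
\[
\frac1M\sum_m\mathsf d_{Y_m}(X_n,\bar X)\le\sum_{l\ge0}\sum_{j\in\mathbb Z}\one_{A_l}\one_{\{\|\xi\|_\infty>2^{-j}\}}\Theta_{j,2^l}.
\]
By Lemma~\ref{lem:apriori} and~\eqref{eq:main1} with $q=8$, we have $\PP(A_l)\le C2^{-8l}$ and $\PP(\|\xi\|_\infty>2^{-j})\le C(\eps2^j)^8$. By H\"older's inequality, the expectation of the double sum is at most
\[
C\sum_{l\ge0}2^{-2l}\,2^l\Big(\sum_{j\in\mathbb Z}2^{-j}\min\{1,(\eps2^j)^2\}+M^{-1/2}\Big)\le C\eps .
\]
This is~\eqref{eq:goal}.
\end{proof}

\begin{remark}
If $\mup_0$ has a finite first moment, Theorem~\ref{thm:chaos} bounds $\E\W_1(\nup_t,\mup_t)$ by $C\eps$ plus the corresponding error for $M$ independent samples of $\mup_t$.

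The two stages of~\cite{Orl} can be recovered as follows. Use $\frac N{N-1}\eta$ and $\nuc_0$ in place of $\eta$ and $\muc_0$ in~\eqref{eq:limit}. The resulting system is the averaged model of~\cite{Orl}. The second integral in $E_n$ then vanishes, so Theorems~\ref{thm:main} and~\ref{thm:chaos} hold with $\eps=M^{-1/2}$. Comparing the two versions and letting $M\to\infty$ shows that, for a common deterministic control, the averaged model is within $C(N^{-1}+w)$ of~\eqref{eq:limit}.

Finally, if $\Kcp$ is bounded, then $\rr$ need only be Lipschitz. All commercial trajectories then stay in a fixed ball, outside which $\rr$ can be truncated.
\end{remark}

\section{Limit of the optimal control problems}\label{sec:control}

\subsection{Convergence of values and controls}
Let $V_{N,M}$ be the infimum of $\E\,\mathcal C$ over all solutions in the sense of Definition~\ref{def:sol}. In this problem the guards may react to the observed positions of all ships.

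\begin{theorem}\label{thm:gamma}
Assume {\rm(H1)--(H3)}. Then $\J$ has a minimizer $u^*\in L^\infty([0,T];\U)$, and
\[
\sup_{u\in L^\infty([0,T];\U)}|\J_{N,M}(u)-\J(u)|\le C\eps,\qquad|V_{N,M}-\min\J|\le C\eps,\qquad\J_{N,M}(u^*)\le V_{N,M}+C\eps .
\]
If $N,M\to\infty$ in any manner and $w\to0$, with the other data fixed, then $\J_{N,M}$ $\Gamma$-converges to $\J$ in the weak* topology. Moreover, every sequence of controls with $\J_{N,M}(u^{N,M})-\inf\J_{N,M}\to0$ has a subsequence that converges strongly in $L^2$ to a minimizer of $\J$.
\end{theorem}
\begin{proof}
If $u^k\to u$ weakly*, the primitives of $u^k$ converge uniformly, and so $Z^k\to Z$ uniformly by Gr\"onwall's inequality. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:stab}, the second term of $\J$ is therefore weakly* continuous. So $\J$ is lower semicontinuous on the weakly* compact metrizable set $L^\infty([0,T];\U)$, and it has a minimizer.

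The first inequality is a case of~\eqref{eq:main3}. For any solution, \eqref{eq:main3} also gives $\E\,\mathcal C\ge\E\J(u)-C\eps\ge\min\J-C\eps$. Together with $V_{N,M}\le\J_{N,M}(u^*)\le\min\J+C\eps$, this proves the other two inequalities.

Uniform convergence to a lower semicontinuous functional implies $\Gamma$-convergence. Finally, the controls $u^{N,M}$ form a minimizing sequence for $\J$, so a subsequence converges weakly* to a minimizer. Since the second term of $\J$ converges along this subsequence, so do the $L^2$ norms. The convergence is therefore strong.
\end{proof}

\subsection{Sharpness}

\begin{proposition}
Let $d=2$. There are bounded Lipschitz data and a constant $c>0$ such that, for all $N,M$ and every $w\in[0,1]$, some initial configuration with $\W_1(\nuc_0,\muc_0)=w$ gives
\[
V_{N,M}-\min\J\ge c\,(M^{-1/2}+w).
\]
\end{proposition}
\begin{proof}
Take $T=1$, $v\equiv1$, $\Kpc=\Kpg=\Kgg=0$, $\muc_0=\mup_0=\delta_0$, $X_n^0=(0,w)$, and
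\[
\Kcp(z)=(\sin z_1,0),\qquad\rr(x)=(0,|x_1|\wedge1),\qquad H(z)=1+\sin z_2 .
\]
By symmetry $\muc_t=\delta_0$, and so $\J(u)=\frac12\int|u|^2+1$. In the finite system $Y_m=W_m=(W_m^1,W_m^2)$, and all commercial ships follow the same path $(\xi,\zeta)$, where
\[
\dot\xi=\frac1M\sum_m\sin(\xi-W_m^1),\qquad\xi(0)=0,\qquad\zeta(t)=w+\int_0^t|\xi|\dd s\in[0,2].
\]
The process $\zeta$ is independent of $W_m^2$, and $\sin x\ge x/3$ on $[0,2]$. Therefore
\[
\E\sin(\zeta(t)-W_m^2(t))=e^{-t/2}\,\E\sin\zeta(t)\ge\E\zeta(t)/6 ,
\]
and it remains to show that $\E\int_0^{1/2}|\xi|\ge cM^{-1/2}$.

Let $I(t)=\frac1M\sum_m\int_0^t\sin W_m^1\dd s$. Since $|\xi(t)+I(t)|\le\int_0^t|\xi|$, we have $\int_0^{1/2}|I|\le\frac32\int_0^{1/2}|\xi|$. For $t\in[\frac14,\frac12]$, $I(t)$ is an average of bounded centered i.i.d.\ variables whose variance is bounded below. Comparing its second and fourth moments gives $\E|I(t)|\ge cM^{-1/2}$.
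\end{proof}

In the plane, $L^2+L^\infty$ satisfies~\eqref{eq:morrey} with $a=1$. The last result shows that this endpoint cannot be included.

\begin{proposition}
Let $d=2$. There are $\Kpg\in L^2+L^\infty$ and $H\in L^2$, with all other data satisfying {\rm(H1)--(H3)}, and there are stationary solutions of~\eqref{eq:model} and~\eqref{eq:limit}, for which no bound $|\E\,\mathcal C-\J(u)|\le C\eps$ holds uniformly in $N$, $M$, and $X^0$.
\end{proposition}
\begin{proof}
Take $L=1$, $\U=\{0\}$, $Z^0=0$, $v\equiv0$, $\Kgg=\Kcp=\Kpc=0$, and $\muc_0=\delta_0$. Let $\rho$ be a positive probability density that is smooth away from the origin, proportional to $|\log|y||^{1/2}$ near the origin, and proportional to $e^{-|y|}$ near infinity. Set $\mup_0=\rho$ and $\Kpg=\frac12\nabla\log\rho$. Then
\[
\Kpg\in L^2+L^\infty,\qquad\int|\Kpg|^2\rho\dd y<\infty,\qquad\int|\nabla\rho|^2\dd y=\infty .
\]
The density $\rho$ is a stationary solution of the Fokker--Planck equation. By the superposition principle~\cite{Tre}, a narrowly continuous probability solution with integrable coefficients consists of the marginals of a weak solution of the associated SDE. Independent copies of this weak solution solve~\eqref{eq:model}.

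If all commercial ships are placed at $x$, then $w=|x|$ and $\E\,\mathcal C-\J(0)=T(H*\rho(x)-H*\rho(0))$. Suppose that the bound held for each $H\in L^2$, with a constant depending on $H$. Letting $N,M\to\infty$, we would get $|H*\rho(x)-H*\rho(0)|\le C_H|x|$ for $|x|\le R_0$. The uniform boundedness principle would then give $\|\rho(\cdot+x)-\rho\|_{L^2}\le C|x|$. This means that $\nabla\rho\in L^2$, a contradiction.
\end{proof}

\end{document}
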